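# Locating the depot for the Graphical Traveling Salesman Problem with release dates on paths: quasi-polynomial upper and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graphical Traveling Salesman Problem with release dates (GTSP-rd) is solvable in polynomial time on a path, wherever the depot is. This paper asks where the depot should be, when any point of the path may be chosen and the data are integers written in binary. For $n$ customers, we find an optimal position in $n^{O(\log n)}$ arithmetic operations and polynomial space, both for the completion time and for the distance traveled under a deadline. We also give evidence that quasi-polynomial time is necessary. Neither version has a polynomial algorithm unless FPT = W[1], and under the Satisfiability Hypothesis neither can be solved in time $n^{O((\log n)^{1-\varepsilon})}$ for any $\varepsilon>0$. Unconditionally, the optimal completion time, as a function of the depot position, has $n^{\Theta(\log n)}$ linear pieces in the worst case and can have $n^{\Omega(\log n)}$ isolated global minima. The completion time can nevertheless be approximated within $1+\varepsilon$ in $O(n+\varepsilon^{-4})$ operations.

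## 1 Introduction

In the Graphical Traveling Salesman Problem with release dates (GTSP-rd), a vehicle delivers goods from a depot to the vertices of a weighted graph. The goods reach the depot at different times, so the vehicle may perform several routes. One minimizes either the time of its final return or the distance it travels while meeting a deadline.

On paths, both versions are polynomial. Archetti et al. [1] solved them in $O(n^3)$, and Reyes et al. [16] obtained $O(n^2)$ for a depot at an extremity. Clementino and de Freitas [7] lowered the bounds for the completion time to $O(n)$ for a depot at an extremity and $O(n^2)$ for a depot anywhere. Their bounds for the distance are larger by a factor of $\log\log n$.

In these works the depot is part of the input. In this paper it is a decision: given the customers and their release dates, which point of the path is the best depot? When all release dates are equal, every point is equally good. Otherwise, moving the depot shortens the routes on one side and lengthens those on the other. This shifts the dispatch times and changes which goods can travel together.

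The new problem has just one more real variable, and each value of that variable is easy to evaluate. Yet its complexity appears to lie strictly between P and NP-hardness. For integer data written in binary, we prove the following.

- Both versions can be solved in $n^{O(\log n)}$ arithmetic operations and polynomial space (Theorem 5). Hence they are not NP-hard unless every problem in NP has a quasi-polynomial algorithm.
- The satisfying assignments of any Boolean formula of size $S$ with $O(\log^2 S)$ variables can be encoded, in polynomial time, as the depot positions that meet a deadline (Theorem 12). This excludes a polynomial algorithm unless FPT = W[1]. Under the Satisfiability Hypothesis, it also excludes time $n^{O((\log n)^{1-\varepsilon})}$ (Corollary 14).
- With no complexity assumption, the worst-case numbers of linear pieces and of isolated global minima of the completion time are both $n^{\Theta(\log n)}$ (Corollary 13).
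- The completion time has a fully polynomial approximation scheme (Theorem 6).

Section 2 defines the problem, and Section 3 reviews earlier results and techniques. Section 4 studies a depot confined to one edge, and Section 5 derives the algorithms for the whole path. Section 6 proves the lower bounds. Section 7 closes with open questions.

## 2 The depot location problem for the GTSP-rd

A path with customers $N=\{1,\dots,n\}$, $n\ge2$, is given by integer coordinates $x_1<\dots<x_n$. The edge between $i$ and $i+1$ has length and travel time $x_{i+1}-x_i$. Customer $i$ has an integer release date $r_i\ge0$.

The depot is a vertex distinct from the customers. We place it at a real coordinate $z\in[x_1,x_n]$ by subdividing an edge, and we allow $z$ to equal a customer's coordinate.

A *route* is a closed walk from the depot that delivers to some of the customers it visits. It cannot be dispatched before the release date of any of its deliveries. A *solution* is a sequence of routes, performed one after another, that delivers to each customer once.

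Routes can be cut where they pass the depot and can be shortened without harm. We therefore assume that each route makes a delivery, stays on one side of the depot, and turns at its farthest delivery. A customer at $z$ can be served by a route of length zero and may be counted on either side.

Let $c(z)$ be the minimum completion time with the depot at $z$. Given an integer deadline $D$, let $\delta(z)$ be the minimum total distance of a solution completed by $D$, or $\infty$ if there is none. The problem **DL (time)** asks for a position minimizing $c$, and **DL (distance)** for one minimizing $\delta$. An algorithm for either also decides **DL (feasibility)**: is there a position $z$ with $c(z)\le D$?

The best position may lie strictly inside an edge. In Figure 1, a depot at $z=1$ allows routes to the coordinates $4$, $3$ and $0$, dispatched at times $0$, $6$ and $10$ and completed at time $12$. Here $c(z)=\max\{14-2z,\,10+2z\}$ for $z\le3$, and $c(z)\ge16$ for $z\ge3$. The best customer coordinate gives $14$.

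```
release date   10                6     0
                o----[ ]---------o-----o
coordinate      0     1          3     4
```

**Figure 1.** An instance whose only optimal depot, the square, is inside an edge.

## 3 Depot location on paths

Table 1 compares the known bounds with ours. If the depot must be at a customer's coordinate, it suffices to run a fixed-depot algorithm $n$ times.

**Table 1.** Upper bounds for the GTSP-rd on paths.

| Depot | Source | time | distance |
|---|---|---|---|
| given, at an extremity | [16] | $O(n^2)$ | $O(n^2)$ |
| given, at an extremity | [7] | $O(n)$ | $O(n\log\log n)$ |
| given, anywhere | [1] | $O(n^3)$ | $O(n^3)$ |
| given, anywhere | [7] | $O(n^2)$ | $O(n^2\log\log n)$ |
| chosen among the customers | $n$ runs of [7] | $O(n^3)$ | $O(n^3\log\log n)$ |
| chosen anywhere | this paper | $n^{O(\log n)}$ | $n^{O(\log n)}$ |

Location has been combined with routing, for example by Burness and White [5]. Hennes and Hamacher [13] combined it with scheduling, letting the position of a machine determine the release dates. We know of no earlier study of depot location for the GTSP-rd.

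For a fixed depot, a path is an unbounded batching machine with two job families, a model studied by Yuan et al. [19]. Polynomial bounds on the number of Pareto-optimal points are known for such machines [11, 12]. Lemma 3 is a bound of this kind, proved in the form we need.

The quantity $n^{\Theta(\log n)}$ is familiar as the number of breakpoints of a parametric shortest path. The upper bound is due to Gusfield [10], and the lower bound to Carstensen [6]; see also [9, 15], and [8] for time-dependent networks. We use Gusfield's halving argument. As in the lower-bound constructions, each level of our recursion contains three copies of the previous one.

Those results do not settle our problem. With affine arc lengths, the shortest-path value is concave in the parameter, so many breakpoints do not make it hard to minimize. Release dates destroy this concavity. Moreover, we cannot design the digraph, since it is fixed by the dynamic program of the path. For the reduction, we borrow the technique of computing a value, using it and undoing the computation from Bennett [2] and from Ben-Or and Cleve [3].

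## 4 Special case: depot on a given edge

Fix $g\in\{1,\dots,n-1\}$ and let $z\in[x_g,x_{g+1}]$. Customers $1,\dots,g$ are on the left of the depot, and the others are on the right.

We describe the dynamic program of [1, 7] by an acyclic digraph. The *state* $(i,j)$, with $0\le i\le g$ and $0\le j\le n-g$, means that the $i$ leftmost and the $j$ rightmost customers have been served. Each arc $e$ represents a route:

- an arc from $(i,j)$ to $(i',j)$, with $i<i'$, serves $i+1,\dots,i'$ and has length $\ell_e(z)=2(z-x_{i+1})$;
- an arc from $(i,j)$ to $(i,j')$, with $j<j'$, serves $n-j'+1,\dots,n-j$ and has length $\ell_e(z)=2(x_{n-j}-z)$.

Let $\rho_e$ be the largest release date served by $e$. There are at most $n^2$ states and $n^3$ arcs. A *plan* is a nonempty directed path in this digraph, so it has at most $n$ arcs. It is *complete* if it goes from $(0,0)$ to $(g,n-g)$.

**Lemma 1** (cf. [1, 16])**.** *Every solution can be replaced by one that follows a complete plan, without increasing its distance or its completion time.*

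*Proof.* Reassign each customer to the last route on its side that reaches it. No delivery moves to an earlier route, so the release dates are respected. Delete the routes left without deliveries. On each side, the remaining routes reach strictly decreasing distances. Each serves exactly the customers that it reaches and the next one does not. Thus the routes form a complete plan. ∎

The distance and the earliest completion time of a plan $\pi=e_1\cdots e_q$ are

$$A_\pi(z)=\sum_{i=1}^q\ell_{e_i}(z),\qquad C_\pi(z)=\max_{1\le j\le q}\Big(\rho_{e_j}+\sum_{i=j}^q\ell_{e_i}(z)\Big).\tag{1}$$

By Lemma 1, with $\pi$ ranging over the complete plans,

$$c(z)=\min_\pi C_\pi(z),\qquad \delta(z)=\min_\pi\{A_\pi(z)\mid C_\pi(z)\le D\}.\tag{2}$$

In particular, $c$ is continuous and piecewise linear, with slopes at most $2n$ in absolute value, and $\delta$ is lower semicontinuous. Both attain their minima.

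### 4.1 The trade-off between time and distance

For $z\in[x_g,x_{g+1})$ and affine functions $f,f'$, write $f\preceq_z f'$ if $f\le f'$ immediately to the right of $z$. This total order compares the values at $z$ and breaks ties by slope. It is preserved by addition.

**Definition 2.** *The* label *of a plan $\pi$ at $z$ is the pair of affine functions $(A_\pi,C)$, where $C$ is the $\preceq_z$-largest term of the maximum in Equation 1. The* front *$F_h(u,w;z)$ is the set of minimal labels, in the componentwise order $\preceq_z$, of the plans from state $u$ to state $w$ with at most $2^h$ arcs.*

The label of a concatenation of two plans is

$$(A,C)\circ(A',C')=\big(A+A',\ \max\{C+A',\,C'\}\big),$$

with the maximum taken in $\preceq_z$. This operation is monotone in both labels. Writing $\operatorname{Min}$ for the set of minimal elements, we obtain

$$F_{h+1}(u,w;z)=\operatorname{Min}\Big(F_h(u,w;z)\ \cup\ \bigcup_{u'}F_h(u,u';z)\circ F_h(u',w;z)\Big).\tag{3}$$

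**Lemma 3.** *Every front has at most $n^4$ labels.*

*Proof.* Only finitely many affine functions occur in Equation 1. Choose $y>z$ so close to $z$ that their values at $y$ are distinct and ordered by $\preceq_z$. Evaluate all lengths at $y$. It suffices to count the minimal pairs $(A_\pi(y),C_\pi(y))$.

Fix the final state $w$ and a real number $\Theta$. For $u\ne w$, let $d_\Theta(u,q)$ be the least distance of a plan from $u$ to $w$ with at most $q$ arcs and completion time at most $\Theta$, or $\infty$ if there is none. Put $d_\Theta(w,q)=0$.

For an arc $e=(u,u')$ and $1\le q\le n$, call the pair $(e,q)$ *usable* if

$$\rho_e+\ell_e(y)+d_\Theta(u',q-1)\le\Theta.$$

By Equation 1, for $u\ne w$ the value $d_\Theta(u,q)$ is the minimum of $\ell_e(y)+d_\Theta(u',q-1)$ over the usable pairs $(e,q)$ with $e$ leaving $u$. By induction on $q$, the set of usable pairs determines all values of $d_\Theta$.

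As $\Theta$ increases, $d_\Theta$ cannot increase, so this set only grows. It has at most $n^4$ members. Hence, for fixed $u\ne w$ and $q=\min\{2^h,n\}$, the quantity $d_\Theta(u,q)$ takes at most $n^4$ finite values. A minimal pair $(\alpha,\Theta)$ satisfies $\alpha=d_\Theta(u,q)$, and distinct minimal pairs have distinct first entries. ∎

Put $H=\lceil\log_2n\rceil$, so that the fronts of level $H$ account for all plans. By Lemma 3 and Equation 3, all fronts of levels $0,\dots,H$ at a given $z$ can be computed in $n^{O(1)}$ operations.

### 4.2 Candidate positions

Let $\mathcal L(z)$ consist of the constant function $D$ and the functions

$$A,\qquad C,\qquad A+A',\qquad C+A',$$

where $(A,C)$ and $(A',C')$ range over the fronts at $z$ of levels $0,\dots,H$. For DL (time), take $D=0$.

Let $\operatorname{Next}_g(z)$ contain $z$ and all points of $[x_g,x_{g+1})$ where two distinct functions of $\mathcal L(z)$ meet. This set has $n^{O(1)}$ points and is computed in $n^{O(1)}$ operations. Define

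$$Y_0=\{x_g\},\qquad Y_{h+1}=\bigcup_{z\in Y_h}\operatorname{Next}_g(z).\tag{4}$$

The *cells* of $Y_h$ are the intervals $[z,z')$ between consecutive points of $Y_h\cup\{x_{g+1}\}$.

**Lemma 4.** *The function $c$ is affine on each cell of $Y_{H+1}$. Both $c$ and $\delta$ attain their minima over $[x_g,x_{g+1}]$ in $Y_{H+1}\cup\{x_{g+1}\}$.*

*Proof.* A cell $I$ of $Y_{h+1}$ lies in a cell $[z,z')$ of $Y_h$. No two distinct functions of $\mathcal L(z)$ meet in the interior of $I$. Therefore the order $\preceq_y$ on $\mathcal L(z)$ is the same for all $y\in I$.

We first show that, for $h\le H$, the fronts of level $h$ are constant on each cell of $Y_h$. For $h=0$, the label $(\ell_e,\rho_e+\ell_e)$ of an arc does not depend on the position. Suppose the claim holds for some $h<H$, and take $I$ and $z$ as above. Throughout $I$, Equation 3 receives the same fronts and compares only functions of $\mathcal L(z)$. Its result is thus constant on $I$.

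Now take $h=H$, and let $F$ be the front at $z$ of the complete plans. For $y\in I$, Equation 2 gives

$$c(y)=\min_{(A,C)\in F}C(y),\qquad \delta(y)=\min_{(A,C)\in F}\{A(y)\mid C(y)\le D\}.$$

The functions $C$ keep their order on $I$, so $c$ is affine there. By continuity, its minimum over the closure of $I$ is attained at an endpoint.

Suppose $\delta$ has a finite minimum at an interior point $y$ of $I$, attained by $(A,C)$. Since $C$ and $D$ belong to $\mathcal L(z)$, we have $C\le D$ throughout $I$. Hence $\delta\le A$ on $I$, and also on its closure by lower semicontinuity. At one of the two endpoints, $A$ is at most $A(y)$. That endpoint is optimal as well. ∎

## 5 General case

### 5.1 Solution $n^{O(\log n)}$ for DL (time) and DL (distance)

**Theorem 5.** *DL (time) and DL (distance) can be solved in polynomial space, with $n^{O(\log n)}$ arithmetic operations on numbers of polynomial length. The function $c$ has $n^{O(\log n)}$ linear pieces. Positive instances of DL (feasibility) have certificates of $O(\log^2n)$ bits that can be checked in polynomial time.*

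*Proof.* For each edge, Equation 4 describes a tree of depth $H+1$ and degree $n^{O(1)}$ whose leaves give the points of $Y_{H+1}$. Thus $|Y_{H+1}|\le n^{O(\log n)}$. By Lemma 4, this bounds the number of pieces. The same lemma shows that it suffices to evaluate the leaves and $x_{g+1}$ with a fixed-depot algorithm [1, 7].

The numbers do not grow with the depth. Whatever $z$ is, each function of $\mathcal L(z)$ has an integer slope of absolute value at most $4n$. Its constant term is a signed sum of $O(n)$ input numbers. Every candidate is therefore a fraction in $[x_1,x_n]$ with denominator at most $8n$, and a depth-first traversal uses polynomial space.

A certificate names an edge and either its right endpoint or a branch of its tree. A branch consists of $H+1$ choices of $O(\log n)$ bits each. ∎

Algorithm 1 performs this traversal.

```
Algorithm 1: Depot location on a path
Input:  coordinates, release dates and, for DL (distance), the deadline D
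Output: an optimal depot position

procedure Explore(g, z, h)
    if h = H + 1 then evaluate the objective at z
    else for each z' in Next_g(z) do Explore(g, z', h + 1)

for g = 1 to n - 1 do
    evaluate the objective at x_{g+1}
    Explore(g, x_g, 0)
return the best position evaluated
```

The bound on the denominators also gives a pseudo-polynomial algorithm, since only $O(n^2(x_n-x_1))$ fractions need to be tried. Both problems are thus polynomial on paths of polynomial length. The hard instances of Section 6 use numbers of $O(\log^2n)$ bits.

### 5.2 Approximate solution $O(n+\varepsilon^{-4})$ for DL (time)

**Theorem 6.** *For $0<\varepsilon\le1$, a position $z$ with $c(z)\le(1+\varepsilon)\min c$ can be found in $O(n+\varepsilon^{-4})$ arithmetic operations, including rounding.*

*Proof.* Every position satisfies $c(z)\ge M$, where $M=\max\{2(x_n-x_1),\max_ir_i\}$. Round the release dates down to multiples of $\varepsilon M/2$. For each rounded date, keep only its leftmost and rightmost customers. This leaves $n'=O(1/\varepsilon)$ customers, including $1$ and $n$. Let $c'$ be the completion time function of the new instance.

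A discarded customer lies between the depot and a kept customer with the same rounded date, so it can join that customer's route. Delaying all routes by $\varepsilon M/2$ then respects the original dates. Hence $c'\le c\le c'+\varepsilon M/2$.

Evaluate $c'$ on a grid of spacing at most $\varepsilon M/(4n')$ covering $[x_1,x_n]$, and return the best point. The slopes of $c'$ are at most $2n'$ in absolute value, so the grid loses at most another $\varepsilon M/2$. It needs $O(n'/\varepsilon)$ points, and each is evaluated in $O(n'^2)$ operations by [7]. ∎

## 6 Lower bounds

We first show that a path can run a simple program whose input is the depot position. We then write a program that extracts the digits of this position and evaluates a formula on them.

### 6.1 Paths that run programs

**Definition 7.** *A* program *has a real input $z$ and one register $v$. It is a sequence of instructions of three kinds:*

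- *`add` replaces $v$ by $v+z$;*
- *`sub` replaces $v$ by $v-z$;*
- *a* table *has integer rows $(\theta_1,\eta_1),\dots,(\theta_p,\eta_p)$ with $\theta_1<\dots<\theta_p$ and $\eta_1\le\dots\le\eta_p$. It selects the first row $a$ with $v\le\theta_a$ and replaces $v$ by $v+\eta_a$. If there is no such row, the program rejects.*

*The program* accepts *$z$ if it does not reject when started with $v=0$. Its* size *is the number of `add` and `sub` instructions plus the number of table rows.*

We write $\operatorname{test}(\theta)$ for the table with the single row $(\theta,0)$.

In a *relaxed run*, a table may select any row with $v\le\theta_a$. By induction on the instructions, the register of the true run never exceeds that of a relaxed run with the same start. Hence, if some relaxed run avoids rejection, so does the true run.

**Lemma 8.** *Let $\Pi$ be a program of size $m\ge1$, and let the integer $Z\ge1$ bound the absolute values of its table entries. In polynomial time, one can construct a path that contains $[0,Z]$ and has $O(m)$ customers, together with a deadline $D$, such that*

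$$c(z)\le D\iff z\in[0,Z]\text{ and }\Pi\text{ accepts }z.$$

*All numbers in the instance have absolute value $O(m^3Z)$.*

*Proof.* Whenever two consecutive rows have the same $\eta$, delete the first. This does not change the program's behavior, and it makes $\eta$ strictly increasing. Next, put `sub` and $\operatorname{test}(0)$ in front of $\Pi$. The resulting program $\Pi'$, started with $v=|z|$, avoids rejection exactly when $z\ge0$ and $\Pi$ accepts $z$.

*Construction.* Translate the instructions of $\Pi'$, in order, into *slots* numbered $1,\dots,q$. An `add` gives one left slot, and a `sub` gives one right slot. A table gives four slots, in the order right, right, left, left. Put

$$\Lambda=(2q+1)Z,\qquad K=5\Lambda,\qquad \sigma_j=K\,\frac{j(j+1)}2,\qquad D=2(\sigma_q+\Lambda).$$

We specify each customer by its coordinate and an *allowance* $\alpha$. Its release date is $D-2\alpha$. Each slot has one distinguished customer, its *anchor*.

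- The *center* is a customer at coordinate $0$, with allowance $Z$. It belongs to no slot.
- A right slot $j$ has only its anchor, at $jK$, with allowance $\sigma_j+\Lambda$.
- The slot $j$ of an `add` has only its anchor, at $-jK$, with allowance $\sigma_j+\Lambda$.
- Suppose a table with $p$ rows has left slots $j$ and $j+1$. Slot $j$ has customers $w_1,\dots,w_p$, with $w_a$ at $-(jK+\eta_a)$. Slot $j+1$ has one customer $w_{p+1}$, at $-(j+1)K$. The anchors are $w_1$ and $w_{p+1}$. The allowance of $w_1$ is $\sigma_j+\Lambda$. For $1\le a\le p$, the allowance of $w_{a+1}$ is $\sigma_{j+1}+\theta_a+\eta_a$.

Since $|\theta_a+\eta_a|\le\Lambda$, the anchor of any slot $j$ has allowance at most $\sigma_j+\Lambda$, and all release dates are nonnegative. The size bounds follow from $q=O(m)$.

Number the routes of a solution $\mathcal R_0,\mathcal R_1,\dots$ *from last to first*. Let $W_j$ be half the total length of $\mathcal R_0,\dots,\mathcal R_j$. To meet the deadline, $\mathcal R_j$ must leave by $D-2W_j$, and these latest dispatch times are compatible with one another. Thus the routes can be completed by $D$ if and only if

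$$W_j\le\text{the allowance of each customer served by }\mathcal R_j,\quad\text{for every }j.\tag{5}$$

Suppose $|z|\le Z$. Then each customer of slot $j$ lies on the side of that slot, at a distance within $2Z$ of $jK$ from the depot. Call the routes *regular up to $j$* if $\mathcal R_0$ serves only the center and $\mathcal R_i$ turns at a customer of slot $i$ for $1\le i\le j$. In this case the number $v_j=W_j-\sigma_j$ satisfies $|v_j|\le(2j+1)Z\le\Lambda$.

These numbers simulate the register. We have $v_0=|z|$. A right slot subtracts $z$ and a left slot adds $z$. A route turning at $w_a$, with $a\le p$, also adds $\eta_a$. The four slots of a table therefore add exactly $\eta_a$.

*From a solution to a run.* Suppose Equation 5 holds. The allowance of the center forces $|z|\le Z$. Every other customer is then at distance at least $K-2Z>Z$, so it cannot be served with or after the center. Thus $\mathcal R_0$ serves only the center, and every other route has half-length at least $K-2Z$.

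Assume the routes are regular up to $j-1$, where $j\le q$. The routes $\mathcal R_0,\dots,\mathcal R_{j-1}$ do not reach the anchor of slot $j$, so it is served by some $\mathcal R_{j'}$ with $j'\ge j$. By Equation 5,

$$W_{j'}-W_{j-1}\le(\sigma_j+\Lambda)-(\sigma_{j-1}-\Lambda)=jK+2\Lambda<(j+1)K-4Z.$$

The half-length of $\mathcal R_{j'}$ is at least $jK-2Z$, which leaves no room for another route in this difference. Hence $j'=j$. The same inequality prevents $\mathcal R_j$ from reaching a higher slot. By induction, the routes are regular up to $q$.

Consider a table with left slots $j$ and $j+1$, and let $v=v_{j-3}$ be the value before its four slots. Suppose $\mathcal R_j$ turns at $w_a$. Then $w_{a+1}$ is served by a route numbered at least $j+1$, and Equation 5 gives

$$\sigma_{j+1}+v+\eta_a=W_{j+1}\le\sigma_{j+1}+\theta_a+\eta_a.$$

So $v\le\theta_a$. The routes therefore describe a relaxed run of $\Pi'$ from $|z|$ that does not reject. It follows that $z\in[0,Z]$ and $\Pi$ accepts $z$.

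*From a run to a solution.* Let $\Pi$ accept $z\in[0,Z]$, and follow the run of $\Pi'$ from $|z|$. Let $\mathcal R_0$ serve the center, and let $\mathcal R_j$ serve the anchor of slot $j$. When a table with left slots $j$ and $j+1$ selects row $a$, let $\mathcal R_j$ serve $w_1,\dots,w_a$ and let $\mathcal R_{j+1}$ serve $w_{a+1},\dots,w_{p+1}$.

These routes are regular, so $W_0\le Z$ and $W_j\le\sigma_j+\Lambda$. This verifies Equation 5 for the center and for the anchors with allowance $\sigma_j+\Lambda$. It also covers $w_2,\dots,w_a$, whose allowances are at least $\sigma_{j+1}-\Lambda\ge\sigma_j+\Lambda$. The allowances of $w_{a+1},\dots,w_{p+1}$ are at least $\sigma_{j+1}+\theta_a+\eta_a$. This is at least $W_{j+1}$, because the register was at most $\theta_a$ when the table was applied. Hence $c(z)\le D$. ∎

### 6.2 Programs that evaluate formulas

A table can only add a nondecreasing function of the register. To subtract a nondecreasing function of a quantity, we first place the negative of that quantity in the register. For this reason we build programs in pairs.

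A pair $(P^+,P^-)$ *adds* a function $f$ on a set $X$ with *tolerance* $\tau$ if the following holds. For every $z\in X$ and every initial value with $|v|\le\tau$, the program $P^\pm$ does not reject and ends with $v\pm f(z)$. Exchanging the two programs gives a pair that adds $-f$. The size of a pair is the larger size of its programs.

**Lemma 9.** *Let $B\ge2$ and $s\ge2$ be integers, with $s$ even. Suppose $(P^+,P^-)$ adds $f$ on $X$ with tolerance $2Bs$, where*

$$f(z)=s\,d(z)+e(z),\qquad d(z)\in\{0,\dots,B-1\},\qquad |e(z)|\le s/8.$$

*Let $\eta:\{0,\dots,B-1\}\to\mathbb Z$ be monotone, with $|\eta|\le Bs$. Then some pair $(Q^+,Q^-)$ adds $\eta(d(z))$ on $X$ with tolerance $s/4$. Each of its programs consists of $P^+$, $P^-$ and one table, which has $B$ rows and entries of absolute value at most $Bs$.*

*Proof.* We may assume that $\eta$ is nondecreasing, since otherwise we use $-\eta$ and exchange the programs obtained. Let $T^\pm$ have the rows

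$$(\pm sd+s/2,\ \pm\eta(d)),\qquad 0\le d<B,$$

sorted by their first entries. Both are valid tables. Define $Q^\pm$ as the sequence $P^\pm,\,T^\pm,\,P^\mp$.

Start with $|v|\le s/4$. After $P^\pm$, the register is within $3s/8$ of $\pm s\,d(z)$, so the table selects the row of $d(z)$. The register becomes $v\pm f(z)\pm\eta(d(z))$, whose absolute value is at most $2Bs$. Finally, $P^\mp$ removes the term $\pm f(z)$. ∎

Fix integers $k,b\ge1$ and $t\ge0$. The input will have $k$ digits of $b$ bits each, and $t$ will be the depth of the formula. Put $B=2^b$. For $0\le i\le k$, define

$$s_i=32^t(32B)^{k+1-i},$$

$$X_i=\{\,d_1s_1+\dots+d_is_i+e\ \mid\ d_1,\dots,d_i\in\{0,\dots,B-1\},\ 0\le e\le s_i/32\,\}.$$

Since $Bs_i=s_{i-1}/32$, we have $X_0=[0,Bs_1]\supseteq X_1\supseteq\dots\supseteq X_k$. A point $z\in X_i$ determines its *digits* $d_1,\dots,d_i$ and its *remainder* $e_i$ uniquely. Indeed, $e_0=z$ and $e_{i-1}=s_id_i+e_i$ with $0\le e_i<s_i$. Call $z$ a *code* if $z\in X_k$ and $e_k=0$. There are $2^{kb}$ codes.

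**Lemma 10.** *For $0\le i\le k$, a pair $(P_i^+,P_i^-)$ of size $O(3^iB)$ adds $e_i$ on $X_i$ with tolerance $s_i/4$. Moreover, a program $V$ of size $O(3^kB)$ accepts $z\in X_0$ if and only if $z$ is a code, and in that case it ends with $v=0$.*

*Proof.* Take `add` and `sub` for $i=0$. For $i\ge1$, the previous pair adds $e_{i-1}=s_id_i+e_i$ on $X_i$, with tolerance $s_{i-1}/4=8Bs_i$. Lemma 9, with $s=s_i$ and $\eta(d)=s_id$, gives a pair $(Q^+,Q^-)$ that adds $s_id_i$ with tolerance $s_i/4$.

Let $P_i^\pm$ be $Q^\mp$ followed by $P_{i-1}^\pm$. Between the two programs, the register has absolute value at most $Bs_i$. The result is thus $v\mp s_id_i\pm e_{i-1}=v\pm e_i$. The sizes satisfy $m_i=3m_{i-1}+B$, so $m_i=O(3^iB)$.

The pair $P_i^\pm$ is guaranteed to work only on $X_i$, so $V$ checks these sets one at a time. Let $T_i$ be the table with rows $(-s_id,-s_id)$ for $d=B-1,\dots,0$. Let $V_i$ be the sequence

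$$P_{i-1}^-,\quad T_i,\quad P_{i-1}^+,\quad P_{i-1}^+,\quad \operatorname{test}(s_i/32),\quad P_i^-.$$

Suppose $z\in X_{i-1}$ and $V_i$ starts with $v=0$. The table selects the largest $d<B$ with $s_id\le e_{i-1}$. The register successively holds

$$-e_{i-1},\qquad -e_{i-1}-s_id,\qquad -s_id,\qquad e_{i-1}-s_id.$$

All these values have absolute value at most $2Bs_i$, which is within the tolerance of $P_{i-1}^\pm$. The last one is nonnegative, and it passes the test exactly when $z\in X_i$. In that case it equals $e_i$, and $P_i^-$ returns the register to $0$.

It remains to take $V$ as the sequence $V_1,\dots,V_k,\ P_k^+,\ \operatorname{test}(0)$. ∎

Now let $\varphi$ be a formula of depth $t$ made of binary NAND gates. Its variables are taken from the $kb$ bits of $d_1,\dots,d_k$. Each subformula $\psi$ then has a value $\psi(z)\in\{0,1\}$ for $z\in X_k$.

**Lemma 11.** *Let $\psi$ be a subformula at distance $p$ from the root, and put $\gamma=32^p$. A pair of size $O(5^{t-p}3^kB)$ adds $\gamma\psi$ on $X_k$ with tolerance $8\gamma$.*

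*Proof.* We argue from the leaves to the root. Suppose first that $\psi$ is a bit $\beta(d_i)$. The functions

$$d\mapsto\gamma\,(d+\beta(d))\qquad\text{and}\qquad d\mapsto-\gamma d$$

are monotone, have absolute value at most $\gamma B\le Bs_i$, and sum to $\gamma\beta(d)$. By Lemma 9 applied to $P_{i-1}^\pm$, each can be added with tolerance $s_i/4\ge8B\gamma$. Run the two pairs in succession. Starting from $|v|\le8\gamma$, the intermediate value has absolute value at most $(8+B)\gamma\le8B\gamma$, so both work. The size is $O(3^kB)$.

Suppose now that $\psi$ is the NAND of $\psi_1$ and $\psi_2$, and put $s=32\gamma$. By induction, $s\psi_1$ and $s\psi_2$ can each be added with tolerance $8s$. In succession, their pairs add $s(\psi_1+\psi_2)$ with tolerance $7s$.

Apply Lemma 9 with $3$ in place of $B$, and with $\eta(0)=\eta(1)=\gamma$ and $\eta(2)=0$. The resulting pair adds $\gamma\psi$ with tolerance $s/4=8\gamma$. If $m\ge3$ bounds the sizes for $\psi_1$ and $\psi_2$, the new size is at most $4m+3\le5m$. ∎

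**Theorem 12.** *Let $k,b\ge1$, and let $\varphi$ be a Boolean formula of size $S\ge2$ over $kb$ variables, not all of which need occur. In time polynomial in $3^k2^bS$, one can construct a path with $n\le3^k2^bS^{O(1)}$ customers and a deadline $D$ with the following properties.*

1. *The positions with $c(z)\le D$ are in bijection with the satisfying assignments of $\varphi$.*
2. *Every position satisfies $c(z)\ge D$.*
3. *All numbers have $O(\log^2n)$ bits.*

*Proof.* By Spira's balancing theorem [17], a formula of size $S$ can be rewritten in polynomial time as an equivalent formula of depth $O(\log S)$. We may thus assume that $\varphi$ consists of binary NAND gates and has depth $t=O(\log S)$.

Lemma 11, applied to the root, gives a program that subtracts $\varphi(z)$. Let $\Pi$ consist of $V$, this program, and $\operatorname{test}(-1)$. Among the points of $X_0$, it accepts exactly the codes of satisfying assignments. Its size is $O(5^t3^kB)$, and all its table entries have absolute value at most $Z=Bs_1$. Since $X_0=[0,Z]$, Lemma 8 gives the path and property 1.

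If $c(z)<D$ at some point, then by continuity infinitely many positions would meet the deadline. This contradicts property 1 and proves property 2.

The numbers have $O(t+kb)$ bits. The program has at least $\max\{3^k,2^t\}$ instructions, each of which yields a customer, and $T_1$ alone yields at least $2^b$ customers. Hence $k$, $b$ and $t$ are all $O(\log n)$, which proves property 3. ∎

### 6.3 Consequences for DL (time) and DL (distance)

**Corollary 13.** *Over paths with at most $n$ customers, the maximum number of linear pieces of $c$ and the maximum number of isolated global minima of $c$ are both $n^{\Theta(\log n)}$.*

*Proof.* Theorem 5 gives the upper bounds. For the lower bounds, apply Theorem 12 to a fixed tautology with $b=k$. The path has $O(6^k)$ customers and exactly $2^{k^2}$ optimal positions. Choose the largest $k$ for which it has at most $n$ customers. ∎

The *Satisfiability Hypothesis* of Stearns and Hunt [18] states that, for every $\varepsilon>0$, satisfiability of CNF formulas of length $L$ cannot be decided in time $O(2^{L^{1-\varepsilon}})$. It is consistent with the recently announced refutations of the Exponential Time Hypothesis [4].

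**Corollary 14.** *The following statements hold for DL (feasibility), DL (time) and DL (distance), even when all numbers have $O(\log^2n)$ bits.*

1. *There is no polynomial algorithm unless FPT = W[1].*
2. *Under the Satisfiability Hypothesis, there is no algorithm with running time $n^{O((\log n)^{1-\varepsilon})}$ for any $\varepsilon>0$.*
3. *An algorithm with running time $n^{o(\log n)}$ would decide satisfiability of formulas with $\nu$ variables and size $2^{O(\sqrt\nu)}$ in time $2^{o(\nu)}$.*

*Proof.* It suffices to consider DL (feasibility).

For the first statement, take a graph with $m\ge2$ vertices and an integer $k\le m$, and put $b=\lceil\log_2m\rceil$. A formula of size $O(k^2m^2b)$ expresses that every two of the digits $d_1,\dots,d_k$ name adjacent vertices. By Theorem 12, a polynomial algorithm would decide the existence of a $k$-clique in time $2^{O(k)}m^{O(1)}$. The clique problem is W[1]-complete for the parameter $k$, so FPT = W[1] would follow.

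For the second, we may assume $\varepsilon<1$. Given a CNF formula of length $L$, take $k=b=\lceil\sqrt L\rceil$. The construction takes time $2^{O(\sqrt L)}$ and gives $\log n=O(\sqrt L)$. The supposed algorithm then decides the formula in time $2^{O(L^{1-\varepsilon/2})}$, contrary to the hypothesis.

For the third, take $k=b=\lceil\sqrt\nu\rceil$, which gives $\log n=\Theta(\sqrt\nu)$. ∎

## 7 Concluding remarks

Choosing the depot changes the nature of the GTSP-rd on paths. Both objectives can be optimized in $n^{O(\log n)}$ operations, and under the Satisfiability Hypothesis the exponent cannot be lowered to $O((\log n)^{1-\varepsilon})$. The difficulty disappears when the depot is restricted to the customers' coordinates, when the path has polynomial length, or when an approximate completion time is enough.

Theorems 5 and 12 place DL (feasibility) among the problems of limited nondeterminism [14]. It is decided by guessing $O(\log^2n)$ bits and checking them in polynomial time. Conversely, it is hard for every problem whose guesses of that length are checked by a formula constructible in polynomial time. Whether it is complete for either of these two classes remains open. It would also be interesting to know whether the best customer coordinate can be found substantially faster than by $n$ separate runs of the algorithms in [7].
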